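# Generalized maximum likelihood with many empty strata: optimal rates, a threshold for efficiency, and inference without overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_i\sim\mathrm{Poisson}(\lambda_i)$ and $X_i\mid K_i\sim B(K_i,p_i)$, $i=1,\dots,n$. Greenshtein and Ritov proposed estimating $n^{-1}\sum p_i$, empty strata included, by the generalized maximum likelihood estimator (GMLE), and proved consistency. We show that if $\lambda_i\ge a$, the GMLE is minimax up to a logarithmic factor, although it does not use $a$. Outside a narrow range of $a$, the exponent of the rate is an explicit integral of the semicircle. There is a sharp threshold $a=\alpha^*\log n$, with $0.085\le\alpha^*\le\pi^{-2}$. Above it, imputation by the GMLE attains the Cramér–Rao bound, even with $n^{0.89}$ empty strata. Below it, no estimator has root-$n$ risk. A likelihood interval, valid with no assumption on the parameters, shrinks at the same rates. For observational studies with $N$ subjects we obtain efficiency with $o(\sqrt N\log N)$ strata.

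## 1. Introduction

Let $K_i\sim \mathrm{Poisson}(\lambda_i)$ be the number of subjects observed in stratum $i$. Given $K_i$, let $X_i\sim B(K_i,p_i)$ be the number of successes among them. The pairs $Y_i=(X_i,K_i)$ are independent, and the parameters $\theta_i=(\lambda_i,p_i)$ are fixed and unknown. The target is
$$\eta=\frac1n\sum_{i=1}^n p_i .\tag{1}$$
Strata with $K_i=0$ cannot be ignored, because $p_i$ may be related to $\lambda_i$ in any way.

This is Model (ii) of Greenshtein and Ritov (2021), henceforth GR. They fit a mixing distribution $\hat G$ by the method of Kiefer and Wolfowitz (1956), and estimate $\eta$ by $\hat\eta=E_{\hat G}\,p$. They prove consistency for iid parameters and leave the accuracy of $\hat\eta$ open. Their later treatment of the model (Greenshtein and Ritov, 2026, Example 8) also gives consistency. The method is meant to permit very fine stratification, so the main question is how many empty strata one can afford.

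**Main results.** Suppose that $\lambda_i\ge a$ for all $i$, where $a$ is unknown. We call this condition overlap. Write $a=\alpha\log n$. A fraction $n^{-\alpha}$ of the strata may be empty, and ignoring them causes a bias of that order. Define
$$\gamma(\alpha)=2\int_0^{\sqrt\alpha}\sqrt{(1-\pi^2r^2)_+}\;dr .\tag{2}$$
This function behaves like $2\sqrt\alpha$ near zero and reaches $1/2$ at $\alpha=\pi^{-2}$.

1. The GMLE is within a logarithmic factor of the best estimator that knows $a$ (Theorem 1).
2. Its error is at most $n^{-\gamma(\alpha)+o(1)}$. This exponent is exact for $\alpha\le(\pi^2+4)^{-1}\approx0.072$ and for $\alpha\ge\pi^{-2}\approx 0.101$ (Theorem 2).
3. Efficient estimation becomes possible at a sharp threshold $\alpha^*$, and imputation by the GMLE is efficient above it (Theorem 3).
4. Confidence intervals can attain these rates without assuming overlap (Theorem 4).

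Between $0.072$ and $0.101$ we characterize the exponent by an extremal problem, but evaluate it only to within $0.015$. For this reason $\alpha^*$ is not found in closed form. Constants and logarithmic factors are not optimized.

**Earlier work.** The underlying approximation problem is related to the estimation of unseen species. For the support size, Wu and Yang (2019) used Chebyshev polynomials to determine the risk up to a constant factor in the exponent. Bessel smoothing appears in Orlitsky, Suresh and Wu (2016). Ma and Yang (2025) study plug-in GMLEs for functionals of unlabeled histograms.

Our reduction of the lower bound to complex analysis follows the duality method of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The interval is an F-localization in the sense of Ignatiadis and Wager (2022), as is the interval of GR. The new ingredients are a sign-change argument that removes the need to know $a$ (Lemma 2), and the matching constructions behind (2) (Lemmas 3 and 4).

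For treatment effects with $N$ subjects in $n$ strata of unknown sizes, Zeng, Balakrishnan, Han and Kennedy (2024) proved the lower bound $N^{-1/2}+n/(N\log N)$. Tan and Syrgkanis (2026) attained it with a sample-splitting estimator. Theorem 5 obtains this rate, in probability, from the likelihood, and adds efficiency.

Section 2 gives the setup and an example. Section 3 contains the asymptotic results. Section 4 treats confidence intervals and Section 5 observational studies. Two technical lemmas are proved in the Appendix.

## 2. Setup and an example

Put $\ell=\log n$, $b=\ell^4$ and $m=\lceil 2b\rceil$. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $n$ exceeds an absolute constant.

Let $Z_i=Y_i$ if $K_i\le m$, and $Z_i=*$ otherwise. Then $Z_i$ takes $M\asymp m^2$ values. The parameter space is $\Omega=[0,\infty]\times[0,1]$, where $\lambda=\infty$ produces $Z=*$. Let $f_G$ be the mixture probability function of $Z$, let $f_n$ be the empirical one, and put
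$$D(G)=\sum_z f_n(z)\log\frac{f_n(z)}{f_G(z)} .$$
A GMLE $\hat G$ is any minimizer of $D$ over all distributions on $\Omega$. Our bounds hold for every minimizer. If no $K_i$ exceeds $m$, these are exactly the GMLEs of GR.

Let $G^n$ be the empirical distribution of the $\theta_i$, and define
$$S=\frac1n\sum_{K_i>0}\frac{X_i}{K_i},\qquad \eta_0(G)=\int pe^{-\lambda}\,dG,\qquad \tilde\eta=S+\eta_0(\hat G).\tag{3}$$
Since $\eta=ES+\eta_0(G^n)$, the estimator $\tilde\eta$ uses the GMLE only to impute the contribution of the empty strata. We study both $\tilde\eta$ and the original, uncensored $\hat\eta$. Results for $\hat\eta$ assume $\lambda_i\le b$. Those for $\tilde\eta$ need no upper bound.

Write $h^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. The Kullback–Leibler divergence lies between $h^2$ and $\chi^2$, and $Ef_n=f_{G^n}$. Hence
$$h^2(f_n,f_G)\le D(G),\qquad ED(G^n)\le\sum_z\frac{\operatorname{Var}f_n(z)}{f_{G^n}(z)}\le\frac Mn=:\varepsilon_n^2 .\tag{4}$$
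If $\max K_i\le m$, then $\hat\eta-\tilde\eta$ is the difference between the fitted and empirical means of $(X/K)1\{K>0\}$. Total variation is at most $h$, so
$$|\hat\eta-\tilde\eta|\le D(G^n)^{1/2}.\tag{5}$$
When all $\lambda_i\le b$, the event $\max K_i>m$ has probability at most $ne^{-b/3}$.

Our benchmark is the minimax risk for iid parameters with $a$ known:
$$R_n(a)=\inf_{\check\eta}\ \sup_{G:\ G(a\le\lambda\le b)=1}E_G|\check\eta-\eta_G|,\qquad \eta_G=E_G\,p .$$
Here $\check\eta$ may use all the data. Since $E_G|\eta-\eta_G|\le n^{-1/2}$, upper bounds for fixed parameters pass to iid parameters, and lower bounds pass in the other direction, with an additive error $n^{-1/2}$.

**Example 1.** Let half the strata have $\theta=(a,1)$ and half have $\theta=(2a,0)$. The pooled estimator $\sum X_i/\sum K_i$ concentrates near $1/3$, while $\eta=1/2$. The average over nonempty strata concentrates near $1/(2+e^{-a})$. The table compares its error with the worst-case error of the GMLE, ignoring factors $n^{o(1)}$.

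| $a/\log n$ | 0.01 | 0.03 | 0.05 | 0.07 | 0.11 |
|---|---|---|---|---|---|
| Nonempty strata | $n^{-0.01}$ | $n^{-0.03}$ | $n^{-0.05}$ | $n^{-0.07}$ | $n^{-0.11}$ |
| GMLE | $n^{-0.197}$ | $n^{-0.328}$ | $n^{-0.407}$ | $n^{-0.459}$ | $n^{-0.5}$ |

## 3. Asymptotic results

Write $\mathrm{Po}_z(k)=e^{-z}z^k/k!$. For a real sequence $u$ put
$$F_u(z)=\sum_{k\ge0}u(k)\mathrm{Po}_z(k),\qquad \|u\|_\lambda^2=E_\lambda u(K)^2,\qquad \|u\|_G^2=\int\|u\|^2_\lambda\,dG .$$
For $0<\rho\le1$, $\lambda>0$ and complex $z$,
$$E_\lambda[\rho^Ku(K)]=e^{-(1-\rho)\lambda}E_{\rho\lambda}u(K),\tag{6}$$
$$|F_u(z)|\le\|u\|_\lambda\, e^{|z-\lambda|^2/(2\lambda)},\tag{7}$$
$$\|u\|_\lambda^2=\frac1{\pi\lambda}\int_{\mathbb C}|F_u(z)|^2e^{-|z-\lambda|^2/\lambda}\,d\mathrm{Area}(z).\tag{8}$$
Inequality (7) is Cauchy–Schwarz. Identity (8) holds because $u\mapsto F_u$ sends the orthonormal Charlier polynomials to $(z-\lambda)^j/\sqrt{j!\lambda^j}$. For the same reason, every real entire function for which the integral in (8) is finite equals some $F_u$.

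The quantity that governs the problem is
$$\Delta(a,\varepsilon)=\inf_{u(0)=1}\ \sup_{a\le\lambda\le b}\big\{|F_u(\lambda)|+\varepsilon\|u\|_\lambda\big\}.\tag{9}$$

### 3.1 Optimality under unknown overlap

The GMLE may put mass at or near $\lambda=0$, where $p$ is not estimable. We therefore need bounds on $\eta_0$ that hold for every mixing distribution.

**Lemma 1.** *Let $u(0)=1$, $u(k)=0$ for $k>m$, and $F_u\ge-\delta$ on $[0,\infty)$. For any $G,G'$ on $\Omega$, with $h=h(f_G,f_{G'})$,*
$$|\eta_0(G')-\eta_0(G)|\le\int F_u\,dG+2\delta+2h\|u\|_G+h^2\max|u| .$$

*Proof.* Regard $u$ as a function of $Z$ that vanishes at $*$. Let $\varphi(x,k)=-u(k)x/k$ for $1\le k\le m$, and let $\varphi=0$ otherwise. Then $pe^{-\lambda}=E_\theta\varphi+pF_u(\lambda)$ and $-\delta\le pF_u\le F_u+\delta$. Thus every mixing distribution satisfies
$$E_G\varphi-\delta\le\eta_0(G)\le E_G(\varphi+u)+\delta .$$
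Both $|\varphi|$ and $|\varphi+u|$ are at most $|u|$. By the identity $g-f=2\sqrt f(\sqrt g-\sqrt f)+(\sqrt g-\sqrt f)^2$, each of the two expectations changes by at most $2h\|u\|_G+h^2\max|u|$ when $G$ is replaced by $G'$. ∎

For $u=1\{k=0\}$, the bracket in this proof is that of Manski (1989). The next lemma shows that the sign condition below $a$ costs nothing.

**Lemma 2.** *Let $a,\delta,c_0,\dots,c_m>0$. Suppose that $u(0)=1$, $u$ vanishes beyond $m$, and $|F_u|\le\delta$ on $[a,\infty)$. Then some $v$ has the same three properties and also satisfies*
$$\sum c_kv(k)^2\le\sum c_ku(k)^2,\qquad F_v\ge0\ \text{ on }[0,a].$$

*Proof.* Take a finite set $\Lambda\subset[a,\infty)$. Let $v\in\mathbb R^{m+1}$ minimize $\sum c_kv(k)^2$ subject to $v(0)=1$ and $|F_v|\le\delta$ on $\Lambda$. The constraints are linear, so there are multipliers with
$$c_kv(k)=\nu_0\mathrm{Po}_0(k)-\sum_{j=1}^r\nu_j\mathrm{Po}_{x_j}(k),\qquad 0\le k\le m.$$
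Here $x_1<\dots<x_r$ lie in $\Lambda$ and, for $j\ge1$, $\nu_j\ne0$ and $F_v(x_j)=\delta\operatorname{sign}\nu_j$. Multiplying by $v(k)$ and summing gives $\nu_0>0$.

The Poisson kernel is totally positive. Summing against it in either variable therefore cannot increase the number of sign changes (Karlin, 1968, Chapter 5). Applying this twice, $F_v$ has at most as many sign changes on $[0,\infty)$ as the sequence $(1,-\nu_1,\dots,-\nu_r)$.

Suppose that $F_v(x)<0$ for some $x\in(0,a)$. The signs of $F_v$ at $0,x,x_1,\dots,x_r$ are then those of $(1,-1,\nu_1,\dots,\nu_r)$, which has one change more. This is a contradiction.

Finally, let $\Lambda$ increase to a dense subset of $[a,\infty)$. The minimizers are bounded because $u$ is always feasible, and any limit point has the stated properties. ∎

**Proposition 1.** *Let $0<a\le\ell/2$ and $\lambda_i\ge a$ for all $i$. Then, for every $G$ on $\Omega$,*
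$$|\eta_0(G)-\eta_0(G^n)|\le C\Delta(a,\varepsilon_n)\Big\{1+\frac{D(G)+D(G^n)}{\varepsilon_n^2}\Big\}.$$

*Proof.* Write $\varepsilon=\varepsilon_n$. Lemma A1 gives $u$, vanishing beyond $m$, with $u(0)=1$ and
$$|F_u(\lambda)|+\varepsilon\|u\|_\lambda\le\delta:=C\Delta(a,\varepsilon),\qquad\lambda\ge a.$$
For $k\le m$ and $\lambda=\max(a,k)$ we have $\mathrm{Po}_\lambda(k)\ge n^{-1/2}$. Hence $u(k)^2\le\sqrt n\,\delta^2/\varepsilon^2$.

Take $c_k=P_{G^n}(K=k)+\varepsilon^2$. Since $(m+1)\sqrt n\,\varepsilon^2\le1$, we get $\sum c_ku(k)^2\le2\delta^2/\varepsilon^2$. The sequence $v$ of Lemma 2 therefore satisfies
$$F_v\ge-\delta\ \text{ on }[0,\infty),\qquad \int F_v\,dG^n\le\delta,\qquad\|v\|_{G^n}\le\frac{2\delta}{\varepsilon},\qquad\max|v|\le\frac{2\delta}{\varepsilon^2}.$$
Apply Lemma 1, using $h^2(f_G,f_{G^n})\le2D(G)+2D(G^n)$. ∎

**Theorem 1.** *For every $0<a\le\ell/2$ and all parameters with $\lambda_i\ge a$,*
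$$E|\tilde\eta-\eta|\le C(\log n)^4R_n(a).$$
*If also $\lambda_i\le b$, the same bound holds for $\hat\eta$.*

*Proof.* Since $D(\hat G)\le D(G^n)$, Proposition 1 and (4) give
$$E|\eta_0(\hat G)-\eta_0(G^n)|\le C\Delta(a,\varepsilon_n).\tag{10}$$
Also $E|S-ES|\le n^{-1/2}$. By (5), both estimators have risk at most
$$C\{\Delta(a,\varepsilon_n)+\varepsilon_n\}.\tag{11}$$
This is at most $C\sqrt M\{\Delta(a,n^{-1/2})+n^{-1/2}\}$. Lemma A2 completes the proof. ∎

### 3.2 The rate of convergence

Put $q(r)=1-\pi^2r^2$. The Laguerre polynomials $L_k$ and the Bessel function $J_0$ satisfy, for $t,\lambda\ge0$,
$$\sum_kL_k(t)\mathrm{Po}_\lambda(k)=J_0(2\sqrt{t\lambda}),\qquad|L_k(t)|\le e^{t/2};\tag{12}$$
see Szegő (1975, (5.1.16) and (7.21.3)). The following construction multiplies windows of the type of van der Maas (1954), with cutoffs placed along a circle.

**Lemma 3.** *Let $0<s\le1/\pi$, $Ts\ge1$ and $\Gamma=T\gamma(s^2)$. There is a sequence $u$ with $u(0)=1$ such that, with $\delta=e^{-\Gamma+C\sqrt\Gamma}$,*
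$$\sup_k|u(k)|\le e^{T/2}\delta,\qquad|F_u|\le\delta\ \text{ on }[Ts^2,\infty).$$

*Proof.* Put $A=Ts$, $d=\lfloor\sqrt A\rfloor$ and $r_j=js/d$. Note that $A\le\Gamma\le2A$. Define the entire function
$$\phi(y)=\Big(\frac{\sin(\sqrt y/2)}{\sqrt y/2}\Big)^4\ \prod_{j=1}^{d-1}\cosh^2\Big(\frac Ad\sqrt{q(r_j)-y}\Big),$$
and let $\bar u(k)=\int_0^1L_k(Ty)\phi(y)\,dy$. The function $\phi$ is nonnegative on $[0,\infty)$.

*Size of $\bar u$.* For $0\le y\le1$, comparison of a sum with an integral gives
$$\phi(y)\le\exp\Big(2T\int_0^\infty\sqrt{(q(r)-y)_+}\,dr\Big)=e^{T(1-y)/2}.$$
By (12), $|\bar u|\le e^{T/2}$.

*Size of $F_{\bar u}$.* For $y\ge1$ we have $\phi(y)\le16/y^2$. For real $\xi_2$, the function $\xi_1\mapsto\phi(\xi_1^2+\xi_2^2)$ is integrable and has exponential type at most $2+2A(d-1)/d\le2A$. By the Paley–Wiener theorem its Fourier transform vanishes at every $x\ge2A$. Integrating over $\xi_2$ and passing to polar coordinates,
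$$\int_0^\infty J_0(x\sqrt y)\phi(y)\,dy=0,\qquad x\ge2A .$$
For $\lambda\ge Ts^2$ take $x=2\sqrt{T\lambda}$. By (12) and $|J_0|\le1$, we obtain $|F_{\bar u}(\lambda)|\le\int_1^\infty\phi\le16$.

*The value at zero.* For $y\le d^{-2}$ and $j<d$, we have $q(r_j)\ge y$ and $\sqrt{q(r_j)-y}\ge\sqrt{q(r_j)}-1/d$. Moreover,
$$\frac{2A}d\sum_{j=1}^{d-1}\sqrt{q(r_j)}\ge\Gamma-\frac{2A}d .$$
Since $\cosh^2x\ge e^{2x}/4$, it follows that $\bar u(0)=\int_0^1\phi\ge cd^{-2}4^{-d}e^{\Gamma-4A/d}$. Take $u=\bar u/\bar u(0)$. ∎

For the converse, let $\mathcal E(T,\alpha)$ be the set of real entire functions $f$ such that
$$|f(x)|\le1,\qquad|f(z)|\le\exp\Big\{T\Big(\frac12+\frac{|z-x|^2}{2x}\Big)\Big\}\qquad\text{for all }x\ge\alpha,\ z\in\mathbb C .$$
Define
$$\gamma^*(\alpha)=\sup_{T>0}\ \sup_{f\in\mathcal E(T,\alpha)}\frac{\log|f(0)|}{T},\qquad \varkappa(\alpha)=\frac{\big((\pi^2+4)\alpha-1\big)_+^2}{32\alpha}.$$
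The function $\gamma^*$ is nondecreasing.

**Lemma 4.** *For all $\alpha>0$, $\gamma^*(\alpha)\ge\gamma(\alpha)$. For $\alpha<\pi^{-2}$, $\gamma^*(\alpha)\le\gamma(\alpha)+\varkappa(\alpha)$.*

*Proof.* By (7), the function $F_u(Tz)/\delta$ of Lemma 3 belongs to $\mathcal E(T,s^2)$. Letting $T\to\infty$ proves the first claim.

For the second, let $s=\sqrt\alpha$ and $f\in\mathcal E(T,\alpha)$. The choice $x=\max(\alpha,|z|)$ gives
$$\frac1T\log|f(z)|\le\frac12+|z|-\operatorname{Re}z+\frac{(\alpha-|z|)_+^2}{2\alpha}.\tag{13}$$
On the slit plane $\mathbb C\setminus(-\infty,-q(s)]$ define, with principal square roots,
$$I(\zeta)=\int_0^s\frac{dr}{\sqrt{\zeta+q(r)}},\qquad z(\zeta)=\zeta I(\zeta)^2,\qquad B(\zeta)=2\int_0^s\frac{q(r)\,dr}{\sqrt{\zeta+q(r)}} .$$
The function $g(\zeta)=f(z(\zeta))e^{-TB(\zeta)}$ is holomorphic, and $g(0)=f(0)e^{-T\gamma(\alpha)}$. It extends continuously to both sides of the slit, except at $-1$. We bound it at the boundary points $\zeta=-y$.

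If $y>1$, then $z=y\big(\int_0^s(y-q)^{-1/2}dr\big)^2\ge\alpha$ and $\operatorname{Re}B=0$. Hence $|g|\le1$.

If $q(s)\le y<1$, only $r\le\sqrt{1-y}/\pi$ contributes to the real parts of $I$ and $B$. Direct integration gives
$$\operatorname{Re}I=\frac12,\qquad\operatorname{Re}B=\frac{1-y}2+y=\frac{1+y}2 .$$
Since $z=-yI^2$, we have $|z|-\operatorname{Re}z=2y(\operatorname{Re}I)^2=y/2$ and $|z|\ge q(s)/4$. By (13),
$$\frac1T\log|g|\le\frac{(\alpha-q(s)/4)_+^2}{2\alpha}=\varkappa(\alpha).$$

As $\zeta\to\infty$, we have $z\to\alpha$ and $B\to0$, so $\limsup|g|\le1$. Near $-1$, the formula $I(\zeta)=\pi^{-1}\arcsin(\pi s/\sqrt{1+\zeta})$ and the inequality $\operatorname{Re}B\ge0$ give $\log^+|g|=O(\log^2|1+\zeta|)$. Apply the maximum principle to $g(\zeta)\exp\{-t(1+\zeta)^{-1/4}\}$, and let $t\downarrow0$. This yields $|g(0)|\le e^{T\varkappa(\alpha)}$. ∎

**Theorem 2.** *Let $0<a\le\ell/2$, $\alpha=a/\ell$ and $\Gamma=\ell\gamma(\alpha)$.*

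(i) *If all $\lambda_i\ge a$, then $E|\tilde\eta-\eta|\le Ce^{-\Gamma+C\sqrt\Gamma}$. If also $\lambda_i\le b$, the same holds for $\hat\eta$.*

(ii) *$R_n(a)\ge c\,n^{-\min\{\gamma(\alpha)+\varkappa(\alpha),\,1/2\}}$. In particular, $R_n(a)\ge ce^{-\Gamma}$ when $\alpha\le(\pi^2+4)^{-1}$ or $\alpha\ge\pi^{-2}$.*

*Proof.* (i) Let $T=\log(n/M)$, so that $\varepsilon_n=e^{-T/2}$. Put $s=\min(\sqrt{a/T},1/\pi)$ and $\Gamma'=T\gamma(s^2)$. As $\gamma$ is nondecreasing and concave, $(T/\ell)\Gamma\le\Gamma'\le\Gamma$. Thus $\Gamma-\Gamma'\le C\sqrt\Gamma$.

If $Ts<1$, then $\Gamma\le C$ and the claim is trivial. Otherwise Lemma 3 gives $\Delta(a,\varepsilon_n)\le2e^{-\Gamma'+C\sqrt{\Gamma'}}$. Since $\varepsilon_n\le e^{-\Gamma'}$, the claim follows from (11).

(ii) Take $u$ from Lemma A1 with $\varepsilon=n^{-1/2}$. By (7), the function $F_u(\ell z)/\{C\Delta(a,n^{-1/2})\}$ belongs to $\mathcal E(\ell,\alpha)$. Hence
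$$\Delta(a,n^{-1/2})\ge c\,n^{-\gamma^*(\alpha)} .\tag{14}$$
Now use Lemmas 4 and A2. ∎

**Corollary 1.** *Uniformly consistent estimation over $a\le\lambda_i\le b$ is possible if and only if $a\log n\to\infty$. If in addition $a=o(\log n)$, the minimax risk and the maximal risk of the GMLE both equal*
$$\exp\{-(2+o(1))\sqrt{a\log n}\}.$$

The corollary covers fixed $a$. It also covers designs in which the proportion of empty strata tends to one.

### 3.3 The threshold for efficiency

Let $\alpha^*=\inf\{\alpha:\gamma^*(\alpha)\ge1/2\}$. We have $\gamma(0.085)=0.4855\ldots$ and $\varkappa(0.085)=0.0117\ldots$. Lemma 4 therefore gives
$$0.085\le\alpha^*\le\pi^{-2}.$$
By monotonicity, the same values show that $\min(\gamma^*,1/2)$ never exceeds $\gamma$ by more than $0.015$.

**Theorem 3.** *Fix $0<\alpha\le1/2$.*

(i) *$R_n(\alpha\ell)=n^{-\min\{\gamma^*(\alpha),1/2\}+o(1)}$. Thus for $\alpha<\alpha^*$ the minimax risk exceeds $n^{-1/2}$ by a power of $n$.*

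(ii) *If $\alpha>\alpha^*$, then uniformly over parameters with $\lambda_i\ge\alpha\ell$,*
$$\tilde\eta-\eta=\frac1n\sum_i\frac{X_i-K_ip_i}{\lambda_i}+O_P\Big(\frac1{\sqrt n\log n}\Big).$$
*Let $\sigma_n^2=n^{-2}\sum p_i(1-p_i)/\lambda_i$, the Cramér–Rao bound for $\eta$. If $\sigma_n\sqrt n\log n\to\infty$, then $(\tilde\eta-\eta)/\sigma_n\Rightarrow N(0,1)$.*

(iii) *If $\alpha>\alpha^*$ and $\alpha\ell\le\lambda_i\le C_0\ell$ for a fixed $C_0$, then $\hat\eta-\eta=O_P(n^{-1/2})$.*

The condition on $\sigma_n$ holds, for instance, when $\lambda_i\asymp\log n$ and the $p_i$ stay away from 0 and 1.

*Proof.* (i) Fix $f\in\mathcal E(T,\alpha)$ with $f(0)\ne0$. Let $j=\lfloor(\ell-1)/T\rfloor$ and $F(z)=f(z/\ell)^j$. For $\lambda\ge\alpha\ell$,
$$|F(\lambda)|\le1,\qquad|F(z)|^2\le n\exp\{(1-1/\ell)|z-\lambda|^2/\lambda\}.$$
By (8), $F=F_u$ with $\|u\|_\lambda^2\le n\ell$. Hence $\Delta(\alpha\ell,n^{-1/2})\le(1+\sqrt\ell)|f(0)|^{-j}$. Optimizing over $T$ and $f$,
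$$\Delta(\alpha\ell,\varepsilon_n)\le n^{-\gamma^*(\alpha)+o(1)}.\tag{15}$$
The upper bound follows from (11), and the lower bound from (14) and Lemma A2.

(ii) Choose $\alpha'\in(\alpha^*,\alpha)$ and put $\rho=\alpha'/\alpha$. Replace $u(k)$ by $\rho^ku(k)$ in (9), and apply (6) to $u$ and to $u^2$. This gives
$$\Delta(\alpha\ell,\varepsilon_n)\le n^{-(\alpha-\alpha')/2}\Delta(\alpha'\ell,\varepsilon_n).$$
By (10) and (15), $\eta_0(\hat G)-\eta_0(G^n)=O_P(n^{-1/2-c})$ for some $c=c(\alpha)>0$.

Next, $S-ES=n^{-1}\sum V_i$, where $V=(X/K)1\{K>0\}-p(1-e^{-\lambda})$. We have
$$E_\lambda\Big[\frac{(K-\lambda)^2}K;K>0\Big]\le2E_\lambda\frac{(K-\lambda)^2}{K+1}\le2\min\Big(\lambda,\frac{\lambda+1}\lambda\Big)\le4 .\tag{16}$$
Conditioning on $K$, and using $|V|\le1$, we obtain for all $\lambda>0$
$$E\Big(V-\frac{X-Kp}\lambda\Big)^2\le\frac C{\lambda^2},\qquad EV^2\le\frac C\lambda .\tag{17}$$
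The expansion follows by independence. Its leading term is a centered compound Poisson variable with variance $\sigma_n^2$. Its jumps are at most $1/(n\alpha\ell)=o(\sigma_n)$, so it is asymptotically normal.

(iii) For a suitable $m_1=O(\ell)$, we have $\max K_i\le m_1$ with probability tending to one. Work on this event. Let $P_n$ and $\hat P$ be the empirical and fitted laws of the uncensored $Y$, and let $h$ be their Hellinger distance. By (4) with $m_1$ in place of $m$, $h=O_P(\ell/\sqrt n)$.

The GMLE satisfies
$$\hat\eta=\frac1n\sum_iE_{\hat G}(p\mid Y_i),\qquad\sum_iE_{\hat G}\Big(\frac{X_i-K_ip}{1+\lambda}\Bigm|Y_i\Big)=0 .$$
The first identity is Theorem 2 of GR. For the second, move each $p$ to $p+tp(1-p)/(1+\lambda)$ and differentiate the log-likelihood at $t=0$.

Put
$$W=(X-Kp)\Big(\frac1K-\frac1{1+\lambda}\Big)1\{K>0\},\qquad w(Y)=E_{\hat G}(W\mid Y).$$
Writing $0$ for the empty outcome, the two identities give
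$$\hat\eta=S+\frac{f_n(0)}{f_{\hat G}(0)}\,\eta_0(\hat G)-P_nw .$$
The middle term differs from $\eta_0(\hat G)$ by at most
$$|f_n(0)-f_{\hat G}(0)|\le2h\sqrt{f_n(0)}+h^2=o_P(n^{-1/2}).$$

Now $\hat Pw=0$ and $|w|\le K$. By (16), $E_\theta W^2\le C(1+\lambda)^{-2}$. Two applications of Jensen's inequality give
$$\hat Pw^2\le C\hat P(1+K)^{-2}\le C\{P_n(1+K)^{-2}+h^2\}=O_P(\ell^{-2}).$$
Use the identity from the proof of Lemma 1 on $\{K\le m_1\}$. Use Cauchy–Schwarz on the complement, which has $\hat P$-probability at most $h^2$. Then
$$|P_nw|\le3h(\hat Pw^2)^{1/2}+m_1h^2=O_P(n^{-1/2}).$$
Thus $\hat\eta-\tilde\eta=O_P(n^{-1/2})$, and (ii) completes the proof. ∎

## 4. Confidence interval for $\eta$

Fix $0<\beta\le0.1$, and let
$$\mathcal G_\beta=\Big\{G:\ D(G)\le\frac{2M}{\beta n}\Big\},\qquad t_\beta=\sqrt{\frac{\log(4/\beta)}{2n}} .$$
Define
$$\mathcal I=\Big[S+\min_{\mathcal G_\beta}\eta_0-t_\beta,\ \ S+\max_{\mathcal G_\beta}\eta_0+t_\beta\Big],$$
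with $\mathcal I$ empty if $\mathcal G_\beta$ is empty. The endpoints solve convex problems, and no value of $a$ enters.

**Theorem 4.** (i) *For all $\theta_1,\dots,\theta_n$, including those with $\lambda_i=0$, $P(\eta\in\mathcal I)\ge1-\beta$. For iid parameters from any $G$, $P(\eta_G\in\mathcal I)\ge1-\beta$.*

(ii) *If all $\lambda_i\ge a$, with $0<a\le\ell/2$, the expected length of $\mathcal I$ satisfies the bounds of Theorems 1 and 2(i), with constants depending on $\beta$. It is at most $C_\beta\log^4n$ times the maximal expected length of any level $1-\beta$ interval for $\eta_G$ that need only be valid when $a\le\lambda\le b$.*

*Proof.* (i) By (4) and Markov's inequality, $P(G^n\notin\mathcal G_\beta)\le\beta/2$. By Hoeffding's inequality, $P(|S-ES|>t_\beta)\le\beta/2$. For iid parameters the same argument applies with $G$ in place of $G^n$.

(ii) By Proposition 1 and (4), the expected length is at most a constant multiple of (11). The proofs of Theorems 1 and 2(i) bound this quantity. Lemma A2 gives the comparison with other intervals. ∎

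**Remark.** Honest intervals often cannot adapt to a smaller parameter class (Low, 1997). Here they can because $G$ is a positive measure. The mean of the observable statistic $v(K)$ from Lemma 2 bounds the contribution of the strata that are hard to reach. This argument relies on the Poisson form of the sample sizes.

## 5. Observational studies

Suppose that a $\mathrm{Poisson}(N)$ number of independent subjects is observed. Each falls in stratum $i$ with probability $s_i$ and is then treated with probability $t_i\ge t_0>0$. A treated subject succeeds with probability $p_i$. All these probabilities are unknown. If treatment is unconfounded within strata, the mean outcome under treatment is $\psi=\sum s_ip_i$.

The treated subjects give $(X_i,K_i)$ as before, with $\lambda_i=Ns_it_i$. The untreated counts $U_i$ are independent of these pairs, and are Poisson with means $\mu_i=Ns_i(1-t_i)\le\lambda_i/t_0$. Let $U=\sum U_i$.

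Compute $\tilde\eta$ with $m=\lceil2\log^4N\rceil$, giving stratum $i$ the weight $U_i/U$ in $S$, $f_n$ and $G^n$. Put
$$\hat\psi=\frac{\sum X_i+U\tilde\eta}{\sum K_i+U},$$
with $U\tilde\eta=0$ when $U=0$, and $0/0=0$. This estimator uses neither $n$ nor $t_0$.

**Theorem 5.** *As $N\to\infty$, uniformly over $n\le N^2$ and over all the parameters,*
$$\hat\psi-\psi=\frac1N\sum_i\Big\{(K_i+U_i)(p_i-\psi)+\frac{X_i-K_ip_i}{t_i}\Big\}+O_P\Big(\frac1{t_0}\Big\{\frac n{N\log N}+N^{-2/3}\Big\}\Big).$$

*Proof.* Discard strata with $s_i=0$. Let $N'=\sum K_i+U$, and let $V_i$ be as in (17). Then $N'(\hat\psi-\psi)$ equals the sum in the theorem plus
$$\sum_i\Big\{(U_i-\mu_i)V_i+\mu_i\Big(V_i-\frac{X_i-K_ip_i}{\lambda_i}\Big)\Big\}+U\{\eta_0(\hat G)-\eta_0(G^n)\}.\tag{18}$$
The summands in (18) are independent and centered. By (17) their variances are at most $C/t_0^2$, so their sum is $O_P(\sqrt n/t_0)$.

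In the last term, replace every $\lambda_i>2m$ by $\infty$. This changes $\eta_0(G^n)$ by at most $e^{-2m}$. It leaves all the $Z_i$ unchanged with probability at least $1-ne^{-m/4}$. Let $U^*$ be the largest $U_i$ among the other strata, so that $U^*=O_P(m/t_0)$. Given the $U_i$, the calculation in (4) yields $ED(G^n)\le MU^*/U$.

Let $\tau=\frac14\log N$, and take
$$u(k)=2^{-k}\,\frac{1-L_{k+1}(\tau)}{(k+1)\tau}\,1\{k\le m\}.$$
Then $u(0)=1$ and $\max|u|\le N^{1/8}$. By (6) and (12), $F_u(\lambda)$ is within $N^{-2}$ of
$$e^{-\lambda/2}\,\frac{1-J_0(\sqrt{2\tau\lambda})}{\tau\lambda/2}\ \in\ \Big[0,\frac4{\tau\lambda}\Big].$$
By Lemma 1, the conditional expected absolute value of the last term in (18) is at most
$$\sum_i\frac{4U_i}{\tau\lambda_i}+\frac{3U}{N^2}+4N^{1/8}U^*\big(\sqrt{Mn}+M\big)=O_P\Big(\fr1{t_0}\Big\{\frac n{\log N}+N^{1/8}m^3\sqrt n\Big\}\Big).$$
Finally, $N^{1/8}m^3\sqrt n\le n/\log N+CN^{1/3}$. The sum in the theorem is $O_P(\sqrt{N/t_0})$, and $N'/N=1+O_P(N^{-1/2})$. Dividing by $N'$ proves the claim. ∎

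The leading term is the average of the efficient influence function (Hahn, 1998). Hence, for fixed $t_0$, $\hat\psi$ is efficient whenever $n=o(\sqrt N\log N)$. By the lower bound of Zeng et al. (2024), root-$N$ risk is impossible when $n/(\sqrt N\log N)\to\infty$. If also $1-t_i\ge t_0$, applying the theorem to each arm gives the same conclusion for the average treatment effect.

## 6. Appendix

**Lemma A1.** *Let $0<a\le\ell/2$ and $n^{-1/2}\le\varepsilon\le1$. There is a sequence $u$, vanishing beyond $m$, with $u(0)=1$ and*
$$|F_u(\lambda)|+\varepsilon\|u\|_\lambda\le C\Delta(a,\varepsilon)\qquad\text{for all }\lambda\ge a.$$

*Proof.* The infimum (9) is positive, since $\|u\|_a\ge e^{-a/2}$. Choose $\bar u$ for which the supremum in (9) is at most $\delta=2\Delta(a,\varepsilon)$. By (7) with $\lambda=a+\ell$, we have $|F_{\bar u}|\le\delta e^{5\ell/2}$ on the disc $|z-a|\le\ell$. On the radius $[a,a+\ell]$ we have $|F_{\bar u}|\le\delta$.

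Slit the disc along this radius. The harmonic measure of the circle, seen from $a-x$, is $\frac4\pi\arctan\sqrt{x/\ell}$. The two-constants theorem therefore gives $|F_{\bar u}|\le C\delta$ on $[a-1/\ell,b]$.

Put $\rho=1-\ell^{-2}$ and $u(k)=\rho^k\bar u(k)1\{k\le b/4\}$. For $a\le\lambda\le b$ we have $\|u\|_\lambda\le\delta/\varepsilon$ and $\rho\lambda\ge a-1/\ell$. By (6),
$$|F_u(\lambda)|\le|F_{\bar u}(\rho\lambda)|+\rho^{b/4}\sqrt n\,\delta\le C\delta .$$
For $\lambda>b$ and $k\le b/4$ we have $\mathrm{Po}_\lambda(k)\le\mathrm{Po}_b(k)$. Hence $\|u\|_\lambda\le\|u\|_b$, and $|F_u(\lambda)|\le\sqrt n\,\delta\,P_b(K\le b/4)^{1/2}\le\delta$. ∎

**Lemma A2.** *For $0<a\le\ell/2$,*
$$R_n(a)\ge c\{\Delta(a,n^{-1/2})+n^{-1/2}\}.$$
*The same lower bound holds for the maximal expected length of any interval that covers $\eta_G$ with probability at least $0.9$ whenever $G(a\le\lambda\le b)=1$.*

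*Proof.* Consider pairs $(H,\nu)$, where $H$ is a probability measure on $[a,b]$ and $\nu$ is a signed measure with $|\nu|\le H$. They form a weakly compact convex set. Write $P_\nu(k)=\int\mathrm{Po}_\lambda(k)\,d\nu$. Call a pair feasible if
$$\sum_{k\ge1}\frac{P_\nu(k)^2}{P_H(k)}\le\frac1n .$$
Let $\omega$ be the supremum of $\nu([a,b])$ over feasible pairs. The choice $\nu=H/\sqrt n$ shows that $\omega\ge n^{-1/2}$.

For a bounded sequence $g$ with $g(0)=0$, consider
$$\int(1-F_g)\,d\nu+n^{-1/2}\|g\|_H .$$
This is continuous and concave in $(H,\nu)$, and continuous and convex in $g$. Its infimum over $g$ is $\nu([a,b])$ for a feasible pair, and $-\infty$ otherwise. By the minimax theorem of Sion (1958), the maximum over pairs and the infimum over $g$ may be interchanged. Restricting to $H=\delta_\lambda$ and $\nu=\pm\delta_\lambda$ gives
$$\inf_g\sup_{a\le\lambda\le b}\big\{|1-F_g(\lambda)|+n^{-1/2}\|g\|_\lambda\big\}\le\omega .$$
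With $u=1-g$, it follows that $\Delta(a,n^{-1/2})\le\omega+n^{-1/2}\le2\omega$.

Take a feasible pair with $\nu([a,b])\ge\omega/2$, and define
$$G_1=\tfrac12(H+\nu)\otimes\delta_1+\tfrac12(H-\nu)\otimes\delta_0,\qquad G_0=H\otimes\tfrac12(\delta_0+\delta_1).$$
Then $\eta_{G_1}-\eta_{G_0}\ge\omega/4$. Both laws give the same probability to $K=0$. The $\chi^2$ divergence for one stratum is therefore exactly the sum that defines feasibility. For $n$ strata, Cauchy–Schwarz gives $P_1(A)\le\sqrt{eP_0(A)}$ for every event $A$.

Let $A$ be the event that an estimator exceeds the midpoint of $\eta_{G_0}$ and $\eta_{G_1}$. Either $P_0(A)\ge0.1$ or $P_1(A)\le0.53$. In both cases the maximal risk is at least $c\omega$.

An interval with the stated coverage misses $\eta_{G_0}$ with $P_1$-probability at most $0.53$. It therefore contains both means with $P_1$-probability at least $0.37$, and its expected length is at least $c\omega$. ∎

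## References

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19**, 633–701.

Greenshtein, E. and Ritov, Y. (2021). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. arXiv:2107.09296.

Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* **66**, 315–331.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* **117**, 1149–1166.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887–906.

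Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

Ma, Y. and Yang, P. (2025). Nonparametric inference on unlabeled histograms. arXiv:2511.05077.

Manski, C. F. (1989). Anatomy of the selection problem. *J. Human Resources* **24**, 343–360.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113**, 13283–13288.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8**, 171–176.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

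van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* **25**, 121–124.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
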